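# Typical Structure of Sparse Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). What remains unknown is described by the undirected components of the essential graph. He, Jia and Yu (2013) simulated uniformly random MECs with $n$ vertices and at most $cn$ edges. They observed that most edges are directed, that the undirected components are small, and that the number of these components grows linearly in $n$. We settle these observations for every $c>0$, with exact constants. Apart from a number of vertices that is bounded in probability, the undirected part behaves like a subcritical random forest. Its mean degree stops depending on $c$ at the threshold $c_*\approx0.8725$. Above this threshold more than $85\%$ of the edges are directed, and the largest undirected component has asymptotically $4.039\ldots\ln n$ vertices. We also determine the number of sparse MECs up to a factor $e^{o(n)}$, the exponential growth rate of the size of a typical class, and the number of interventions needed to verify a DAG in it. The proof uses the clique-block shared-parents orderings of Porwal, Srivastava and Sinha in one lemma on components that have parents, and a layer-by-layer enumeration to count the undirected edges.

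## 1 Introduction

Two causal DAGs with the same skeleton and the same v-structures imply the same conditional independences (Verma and Pearl, 1990). Structure learning from observational data therefore returns a Markov equivalence class. The class is represented by its *essential graph*, in which an edge is directed when all DAGs of the class agree on its direction. The undirected edges form the *chain components*.

The chain components govern the work that remains. They determine how many DAGs must be considered when bounding a causal effect, and how many interventions are needed to single out one of them. In the worst case every edge is undirected, even when the graph is sparse. It is natural to ask what happens for a typical class.

**Uniformly Random Sparse Classes.** He, Jia and Yu (2013) built a Markov chain to study the uniform distribution on MECs with $n$ vertices and at most $cn$ edges. Their experiments led to three observations about most such classes:

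1. most edges are directed;
2. the chain components are small;
3. the number of nontrivial chain components grows about linearly in $n$.

Later experiments by the same authors suggested that the size of a typical sparse class grows exponentially (He, Jia and Yu, 2015). To our knowledge, none of these statements has been proved.

The known probabilistic results concern the class of a random *DAG*. Choosing a DAG uniformly weights each class by its size. In the sparse regime these weights range over exponentially large factors, so such results do not say what most *classes* look like.

### 1.1 Our Contributions and Organization of the Paper

For each $c>0$ we define explicit numbers $\lambda>0$ and $\mu\in(0,1/2)$ (Definition 4). Our main result, Theorem 5, says that a uniformly random MEC with about $cn$ edges has

$$
\frac{\mu^2}{2\lambda}\,n\ \text{ undirected edges},\qquad
\frac{\mu-\mu^2/2-\mu e^{-\mu}}{\lambda}\,n\ \text{ nontrivial chain components},
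$$

and a largest chain component with $\ln n/(\mu-1-\ln\mu)$ vertices. Each statement holds up to a factor that tends to $1$ in probability.

This proves the second and third observations at every density. It also shows when the first one holds. The fraction of undirected edges is below $0.15$ for $c\ge c_*$ and is asymptotic to $0.0507\ldots/c^2$ for large $c$, but it tends to $1$ as $c\to0$.

Theorem 6 counts the sparse classes up to a factor $e^{o(n)}$. Theorem 13 gives the growth rate of the size of a typical class. It also shows that the universal lower bound of Porwal, Srivastava and Sinha (2022), which is tight up to a factor of two in general, is typically tight up to an additive term that is bounded in probability.

Lemma 10 uses a result of that paper, which shows that every orientation of a chain component splits into clique blocks within which consecutive vertices share their parents. There, shared parents are the reason that interventions cannot be avoided. We use them as the reason that undirected edges are improbable. In a sparse random graph, a given vertex copies a nonempty parent set with probability $O(1/n)$. So almost all undirected edges must lie in chain components that have no parents at all.

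This lets us replace MECs by simpler objects, which we call configurations, at the cost of only a constant factor. Configurations can then be counted layer by layer.

Section 3 proves the main theorems. Section 4 derives the consequences for class sizes and interventions, and Section 5 tabulates the constants. The enumeration of configurations is deferred to Appendix A.

### 1.2 Related Work

Gillispie and Perlman (2002) enumerated MECs on at most ten vertices and conjectured that the ratio of classes to DAGs converges. Schmid and Sly (2022) proved this. Without a sparsity constraint a typical DAG has quadratically many edges, and they showed that its class has bounded expected size. Katz, Shanmugam, Squires and Uhler (2019) studied randomly ordered Erdős–Rényi graphs of constant density.

In the sparse regime, Jahn, Eberhardt and Schulman (2025) proved exponentially large lower bounds on the expected class size of a random DAG. Engel and Schmid (2026) study class sizes in preferential attachment graphs. These models also draw a DAG rather than a class. Bernstein and Tetali (2017) studied the Markov chain of He, Jia and Yu, but not the typical structure of the sparse classes that it samples.

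Edges whose endpoints share their parents are the covered edges of Chickering (1995). Choo, Shiragur and Bhattacharyya (2022) used them to characterize verifying intervention sets. The count of covered edges that we take from clique blocks also appears, as a minimum degree, in Corollary 10 of Bernstein and Tetali (2017).

The decomposition of a DAG into layers is classical; see Bender, Richmond, Robinson and Wormald (1986), and Schmid and Sly (2022). The tree function and a change of regime also occur in the count of sparse DAGs, which Ralaivaosaona, Rasendrahasina and Wagner (2020) obtained by complex analysis. Our enumeration is elementary and does not use their results.

## 2 Preliminaries

**Graphs.** All graphs have vertex set $[n]$ unless stated otherwise. We write $\mathrm{pa}(v)$ for the set of parents of $v$. A *source* is a vertex without parents. A *v-structure* is an induced subgraph $u\to v\leftarrow w$. An edge $u\to v$ of a DAG is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$, and $v$ is its *head*. A vertex is the head of at most one covered edge, since two different tails would be parents of each other.

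An MEC consists of all DAGs with a given skeleton and given v-structures. Let $\mathcal M(n,m)$ be the set of MECs with $m$ edges.

**Theorem 1 (Andersson, Madigan and Perlman, 1997).** *A partially directed graph is the essential graph of an MEC if and only if the following hold.*

1. *It has no partially directed cycle, and its chain components are chordal.*
2. *It has no induced subgraph $u\to v-w$.*
3. *Every directed edge $u\to v$ is strongly protected, which means that one of the following occurs:*
   - *(i) $w\to u$ for some $w$ not adjacent to $v$;*
   - *(ii) $w\to v$ for some $w\ne u$ not adjacent to $u$;*
   - *(iii) $u\to w\to v$ for some $w$;*
   - *(iv) $u-w_1\to v$ and $u-w_2\to v$ for some distinct nonadjacent $w_1,w_2$.*

We use two standard consequences. First, all vertices of a chain component $H$ have the same parents in the essential graph. We denote this set by $\mathrm{pa}(H)$. Second, the DAGs of the class are obtained by orienting each chain component, independently, without directed cycles or v-structures.

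Such an orientation of $H$ has exactly one source, because a shortest path between two sources would contain a v-structure. A tree on $k$ vertices therefore has exactly $k$ such orientations.

We call $H$ a *root component* if $\mathrm{pa}(H)=\emptyset$, and *nontrivial* if $|H|\ge2$.

**Clique Blocks.** Let $r(H)$ be the number of maximal cliques of a chordal graph $H$, and let $\omega(H)$ be the size of its largest clique. Let $\nu(D)$ be the smallest number of single-vertex interventions that fully orient the essential graph when the true DAG is $D$.

**Theorem 2 (Porwal, Srivastava and Sinha, 2022).**

1. *Let $D$ be a DAG without v-structures, with skeleton $H$. Some topological ordering of $D$ splits into $r(H)$ consecutive nonempty blocks with two properties. Each block is a clique. Whenever $u$ immediately precedes $v$ in a block, every parent of $u$ is a parent of $v$.*
2. *Every chordal graph $H$ satisfies $|H|-r(H)\ge\omega(H)-1$.*
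3. *For every DAG $D$, with sums over the chain components of its essential graph,*
$$\sum_H\left\lceil\frac{|H|-r(H)}2\right\rceil\le\nu(D)\le\sum_H\big(|H|-r(H)\big).$$

An ordering as in item 1 is called a *clique-block shared-parents ordering*.

**Random Graphs.** An event holds *with high probability* if its probability tends to $1$. We write $o_P(1)$ for a quantity that tends to zero in probability, and $O_P(1)$ for one that is bounded in probability. Let $G(s,j)$ be a uniformly random graph with $s$ vertices and $j$ edges.

**Theorem 3 (Erdős and Rényi, 1960; see Bollobás, 2001, Chapter 5).** *Let $s\to\infty$ and $2j/s\to\mu\in(0,1)$. Then $G(s,j)$ has the following properties.*

1. *For each fixed $k\ge1$, the number of tree components on $k$ vertices is $\big(k^{k-2}\mu^{k-1}e^{-k\mu}/k!+o_P(1)\big)s$.*
2. *The components that are not trees contain $O_P(1)$ vertices in total.*
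3. *The largest component has $(1+o_P(1))\ln s/(\mu-1-\ln\mu)$ vertices.*

**The Constants.** The function $y\mapsto ye^{-y^2}$ increases on $[0,1/\sqrt2]$ and exceeds $1/e$ at $y=1/2$. So for each $t\in(0,1]$ there is a unique $\mu=\mu(t)\in(0,1/2)$ with

$$\mu e^{-\mu^2}=te^{-t}=:\xi .$$

We have $\mu+\mu^2<1$ and $(\mu+\mu^2)e^{-\mu-\mu^2}=\xi(1+\mu)e^{-\mu}<\xi$. Since $ye^{-y}$ increases on $[0,1]$, it follows that

$$\mu+\mu^2<t.\tag{1}$$

Define

$$\phi(t)=t-\frac{\mu^2}{2(t-\mu^2)}.$$

By (1), $\phi$ is continuous and $0<\phi(t)<t$. Put $\mu_*=\mu(1)\approx0.450764$ and $c_*=\phi(1)\approx0.8725$.

**Definition 4 (Parameters at density $c$).**

- If $0<c<c_*$, choose $t\in(0,1)$ with $\phi(t)=c$. Set $\mu=\mu(t)$ and $\lambda=t-\mu^2$.
- If $c\ge c_*$, set $t=1$, $\mu=\mu_*$ and
$$\lambda=c-1+\sqrt{(c-1)^2+1-\mu_*^2+\mu_*^4}.$$

In the first case $t$ exists by continuity. Our proofs apply to any such $t$, so item 3 of Theorem 5 will show that it is unique.

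In the second case, $c=1+\lambda/2-(1-\mu_*^2+\mu_*^4)/(2\lambda)$. This expression increases with $\lambda$ and equals $c_*$ at $\lambda=1-\mu_*^2$.

Put $\rho=\lambda-t+\mu^2$. Substitution shows that in both cases

$$\rho\ge0,\qquad(1-t)\rho=0,\qquad c\lambda=\frac{\lambda^2+t^2-\mu^2-\mu^4}{2}+\rho .\tag{2}$$

For the rest of the paper $c>0$ is fixed, and $m=m(n)$ is any sequence of integers with $m/n\to c$. Implicit constants may depend on $c$.

## 3 The Undirected Part of a Random Class

For $k\ge2$, put

$$\tau_k=\frac{k^{k-2}(\mu e^{-\mu})^k}{\lambda\,k!},\qquad\text{and let}\qquad\kappa=\frac{\mu-\mu^2/2-\mu e^{-\mu}}{\lambda}.$$

**Theorem 5.** *Let $M$ be uniform on $\mathcal M(n,m)$. Its essential graph has the following properties.*

1. *It has $\big(\mu^2/(2\lambda)+o_P(1)\big)n$ undirected edges.*
2. *It has $(\kappa+o_P(1))n$ nontrivial chain components. For each fixed $k\ge2$, it has $(\tau_k+o_P(1))n$ chain components on $k$ vertices.*
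3. *Its largest chain component has $(1+o_P(1))\ln n/(\mu-1-\ln\mu)$ vertices.*
4. *Only $O_P(1)$ vertices lie in nontrivial chain components that have a parent or contain a cycle.*

*The same conclusions hold when $M$ is uniform among MECs with at most $cn$ edges.*

**Theorem 6.** *We have $\ln|\mathcal M(n,m)|=m\ln(n/\lambda)+\Psi n+o(n)$, where*

$$\Psi=\frac\lambda2-1+\ln\frac\lambda\xi+\frac{2t-t^2-\mu^2+\mu^4}{2\lambda}.$$

We prove both theorems by comparing MECs with a larger family of objects.

### 3.1 Configurations

**Definition 7 (Configuration).** A *configuration* is a pair $(A,F)$ in which

- $A$ is a DAG on $[n]$ in which no vertex has a source as its only parent;
- $F$ is an arbitrary undirected graph on the set $S$ of sources of $A$.

Let $\Omega(n,m)$ be the set of configurations in which $A$ and $F$ have $m$ edges in total. A configuration is *proper* if $A$ has no covered edge, $F$ is a forest, and no parent set in $A$ consists of the two endpoints of an edge of $F$.

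We associate a configuration $\iota(M)=(A,F)$ with each class $M$. Fix a DAG $D\in M$ in which every nontrivial chain component that is a tree is oriented away from one of its leaves. The other components may have any valid orientation. Let $S$ be the union of the root components. Let $F$ be the undirected graph that the essential graph induces on $S$. Let $A$ be obtained from $D$ by deleting the edges inside $S$.

The connected components of $F$ are exactly the root components of $M$.

**Lemma 8.** *The map $\iota$ is an injection from $\mathcal M(n,m)$ to $\Omega(n,m)$. The number of proper configurations in $\Omega(n,m)$ is at most $|\mathcal M(n,m)|$.*

*Proof.* The parents in $D$ of a vertex of $S$ lie in its own chain component, so it is a source of $A$. A vertex outside $S$ has a parent in the essential graph, and it keeps all its parents in $A$. Thus $S$ is the set of sources of $A$.

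Suppose that $\mathrm{pa}_A(v)=\{u\}$ with $u\in S$. Then $u\to v$ is directed in the essential graph. Case (i) of strong protection would give $u$ a parent in the essential graph. Each of the other cases would give $v$ a second parent. Both are impossible, so $\iota(M)$ is a configuration.

The pair $(A,F)$ determines the skeleton of $M$. No v-structure has its middle vertex in $S$, and the other v-structures can be read from $A$ and the skeleton. Hence $\iota$ is injective.

For the second claim, let $(A,F)$ be proper. The partially directed graph $A\cup F$ determines $(A,F)$, so it suffices to show that it is an essential graph. No arrow enters $S$, and $F$ is a forest. This gives conditions 1 and 2 of Theorem 1. Now consider an edge $u\to v$.

Suppose first that $u\notin S$, so that no undirected edge meets $u$ or $v$. The edge is not covered, which leaves two possibilities.

- Some parent $w$ of $u$ is not a parent of $v$. By acyclicity $w$ is not adjacent to $v$, and (i) holds.
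- Some parent $w\ne u$ of $v$ is not a parent of $u$. Then (ii) or (iii) holds.

Suppose next that $u\in S$. Then $v$ has a parent other than $u$. If some such parent is not a neighbour of $u$ in $F$, then (ii) or (iii) holds. Otherwise all of them are neighbours of $u$ in $F$. There are at least two of them, because $\mathrm{pa}(v)$ is not an edge of $F$. They are nonadjacent, because $F$ is a forest. So (iv) holds. $\square$

The next proposition is proved in Appendix A.

**Proposition 9.** *We have $\ln|\Omega(n,m)|=m\ln(n/\lambda)+\Psi n+o(n)$. In a uniformly random element of $\Omega(n,m)$,*

- *$S$ has $(\mu/\lambda+o_P(1))n$ vertices;*
- *$F$ has $(\mu^2/(2\lambda)+o_P(1))n$ edges;*
- *the largest in-degree of $A$ is $o_P(1)\,n$.*

### 3.2 Shared Parents Are Rare

The graph $F$ records the root components. Clique blocks let us detect the other chain components in $A$.

**Lemma 10.** *Let $\iota(M)=(A,F)$, and let $H$ be a nontrivial chain component of $M$ that is not a root component. Then $A$ has at least $|H|-r(H)\ge1$ covered edges inside $H$. If the heads of all these edges have in-degree at most $2$ in $A$, then $H$ is a tree and $|\mathrm{pa}(H)|=1$.*

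*Proof.* Take a clique-block shared-parents ordering of $D[H]$, and let $u$ immediately precede $v$ in a block. Then $u\to v$, and every parent of $u$ in $H$ is a parent of $v$.

Conversely, let $w\ne u$ be a parent of $v$ in $H$. It precedes $u$. It is adjacent to $u$ because $D[H]$ has no v-structures. So $w$ is a parent of $u$.

Outside $H$, both $u$ and $v$ have the parent set $\mathrm{pa}(H)$. Hence $u\to v$ is covered in $A$. The $r(H)$ blocks provide $|H|-r(H)$ such pairs, and this number is positive by item 2 of Theorem 2.

For each of these pairs, $v$ has in-degree $|\mathrm{pa}(H)|+|\mathrm{pa}_{D[H]}(u)|+1$. If this is at most $2$, then $|\mathrm{pa}(H)|=1$ and $u$ is the unique source of $D[H]$. At most one pair begins with that source, so $|H|-r(H)=1$. Item 2 of Theorem 2 now gives $\omega(H)\le2$. A connected chordal graph without triangles is a tree. $\square$

We next bound the probability of covered edges in a random configuration.

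The *layer* $X_i$ is the set of vertices $v$ for which the longest directed path in $A$ ending at $v$ has $i$ edges. Thus $X_0=S$. The configurations with prescribed layers are obtained by making the following choices independently:

- any graph $F$ on $X_0$;
- for each $v\in X_1$, any parent set in $X_0$ of size at least $2$;
- for each $v\in X_i$ with $i\ge2$, any parent set in $X_0\cup\dots\cup X_{i-1}$ that meets $X_{i-1}$.

The *frame* of a configuration consists of its layers, the in-degree of each vertex, and the number $j$ of edges of $F$. Write $s=|S|$. Conditionally on its frame, a uniform element of $\Omega(n,m)$ has $F$ distributed as $G(s,j)$. The parent sets are independent of $F$ and of each other, and each is uniform among the permitted sets of the prescribed size.

Call a frame *regular* if $s\ge\mu n/(2\lambda)$, $j\le s/4$, and all in-degrees are at most $s/2$. Since $\mu<1/2$, Proposition 9 shows that the frame is regular with high probability.

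**Lemma 11.** *Condition a uniform element of $\Omega(n,m)$ on a regular frame.*

1. *The expected number of covered edges of $A$ is at most $n/s$. With probability at least $(1-1/s)^n$ there are none.*
2. *With probability $1-O(1/n)$, no head of a covered edge has in-degree at least $3$.*
3. *With probability $1-O(1/n)$, there are no vertices $u,v,w$ such that $u$ is the head of a covered edge, $|\mathrm{pa}(u)|=2$, $w\in\mathrm{pa}(u)$ and $\mathrm{pa}(v)=\{u,w\}$.*

*Proof.* Reveal the parent sets one at a time, in order of layers. Let $v\in X_i$ have in-degree $d$.

Suppose that $u\to v$ is covered. Then $u\notin S$, since otherwise $\mathrm{pa}(v)=\{u\}$. Hence $i\ge2$ and $d\ge2$. All other parents of $v$ lie in earlier layers than $u$, so $\mathrm{pa}(v)\cap X_{i-1}=\{u\}$.

Now condition on the previously revealed parent sets and on an event $\mathrm{pa}(v)\cap X_{i-1}=\{u\}$ of positive probability. The set $\mathrm{pa}(v)\setminus\{u\}$ is then a uniform $(d-1)$-subset of $X_0\cup\dots\cup X_{i-2}$, which has at least $s$ elements. It equals $\mathrm{pa}(u)$ with probability at most $\binom{s}{d-1}^{-1}$.

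Since $1\le d-1\le s/2$, the conditional probability that $v$ is the head of a covered edge is at most $1/s$, whatever was revealed earlier. This proves item 1. If $d\ge3$, the probability is at most $\binom s2^{-1}$, and a union bound proves item 2.

For item 3, fix $v\in X_i$ of in-degree $2$. The event again requires that $u$ be the only parent of $v$ in $X_{i-1}$. Condition on this and on the identity of $u$, which does not affect the other parent sets. The vertex $u$ is the head of a covered edge with probability at most $1/s$. Given $\mathrm{pa}(u)$ of size $2$ and all earlier parent sets, the second parent of $v$ lies in $\mathrm{pa}(u)$ with probability at most $2/s$. A union bound over $v$ gives $2n/s^2=O(1/n)$. $\square$

### 3.3 From Configurations to Classes

**Lemma 12.** *There is a constant $\gamma>0$ such that $|\mathcal M(n,m)|\ge\gamma|\Omega(n,m)|$ for all large $n$. Consequently, if $M$ is uniform on $\mathcal M(n,m)$ and $\mathcal B\subseteq\Omega(n,m)$, then*

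$$\Pr[\iota(M)\in\mathcal B]\le\frac1\gamma\cdot\frac{|\mathcal B|}{|\Omega(n,m)|}.$$

*Proof.* By Lemma 8, it suffices to show that a uniform configuration is proper with probability bounded away from zero. Condition on a regular frame. By item 1 of Lemma 11, $A$ has no covered edge with probability bounded away from zero. Fix such an $A$.

Let $B$ be the set of two-element subsets of $S$ that occur as parent sets, so that $|B|\le n$. Let $\mathcal P$ be the property that a graph on $S$ is a forest with no edge in $B$.

Let $G'$ be the random graph on $S$ in which each edge appears independently with probability $p'=2/(3s)$. The absence of a given edge or of a given cycle is a decreasing event. Such events are positively correlated (Harris, 1960). Using $1-y\ge e^{-2y}$ for $0\le y\le1/2$, we get

$$\Pr[G'\in\mathcal P]\ge(1-p')^n\prod_{k\ge3}\big(1-p'^{\,k}\big)^{s^k}\ge\exp\Big(-\frac{4n}{3s}-2\sum_{k\ge3}(2/3)^k\Big).$$

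This is bounded away from zero.

The property $\mathcal P$ is preserved by deleting edges. With high probability $G'$ has at least $s/4\ge j$ edges, and in that case deleting random edges until $j$ remain produces $G(s,j)$. Hence $\Pr[G(s,j)\in\mathcal P]\ge\Pr[G'\in\mathcal P]-o(1)$. This proves the first claim. The second follows because $\iota$ is injective. $\square$

*Proof of Theorem 6.* Lemmas 8 and 12 give $\gamma|\Omega(n,m)|\le|\mathcal M(n,m)|\le|\Omega(n,m)|$. Now apply Proposition 9. $\square$

*Proof of Theorem 5.* By Lemma 12, anything that holds with high probability for a uniform configuration also holds with high probability for $\iota(M)$. The same is true of convergence in probability and of boundedness in probability.

*Root components.* In a uniform configuration, $F$ is conditionally distributed as $G(s,j)$. By Proposition 9, $s/n\to\mu/\lambda$ and $2j/s\to\mu$ in probability. Theorem 3 holds along every deterministic sequence with these limits, so its conclusions hold for $F$. They therefore hold for the root components of $M$.

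Thus the root components contain $(\mu^2/(2\lambda)+o_P(1))n$ edges, and $(\tau_k+o_P(1))n$ of them have $k$ vertices. The largest has the size stated in item 3. Those that contain a cycle have $O_P(1)$ vertices in total. In particular there are $s-j+O_P(1)$ root components. Subtracting the $(e^{-\mu}+o_P(1))s$ singletons leaves $(\kappa+o_P(1))n$.

*Other components.* By Lemma 10 and item 1 of Lemma 11, there are $O_P(1)$ nontrivial chain components with parents. By Lemma 10 and item 2 of Lemma 11, with high probability each is a tree with exactly one parent.

Suppose that such a tree has at least three vertices, and let $w$ be its parent. The tree was oriented away from a leaf, so it contains a path $v_1\to v_2\to v_3$ with

$$\mathrm{pa}(v_1)=\{w\},\qquad\mathrm{pa}(v_2)=\{w,v_1\},\qquad\mathrm{pa}(v_3)=\{w,v_2\}.$$

Item 3 of Lemma 11, with $u=v_2$ and $v=v_3$, excludes this with high probability. So with high probability the nontrivial components with parents are single edges, and there are $O_P(1)$ of them. Items 1–4 follow.

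*At most $cn$ edges.* Fix $\delta\in(0,c)$. The number of classes with at most $(c-\delta)n$ edges is at most

$$\sum_{i\le(c-\delta)n}\binom{n^2}{i}=\exp\big((c-\delta)n\ln n+O(n)\big).$$

By Theorem 6 this is $o(|\mathcal M(n,\lfloor cn\rfloor)|)$. So a uniform class with at most $cn$ edges has $(c+o_P(1))n$ edges. Given its number of edges, it is uniform among classes with that number. We have proved items 1–4 along every sequence with $m/n\to c$, so they hold in this model too. $\square$

## 4 Class Size and Interventions

**Theorem 13.** *Let $M$ be a random class in either model of Theorem 5, and let $K(M)$ be its number of nontrivial chain components.*

1. *The number $|M|$ of DAGs in the class satisfies*
$$\frac1n\ln|M|=\sum_{k\ge2}\tau_k\ln k+o_P(1).$$
2. *We have $\max_{D\in M}|\nu(D)-K(M)|=O_P(1)$. In particular, $\nu(D)=(\kappa+o_P(1))n$ simultaneously for all $D\in M$. The lower bound in item 3 of Theorem 2 is within $O_P(1)$ of all these values.*

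*Proof.* The size of $M$ is the product of the numbers of valid orientations of its chain components. A tree on $k$ vertices contributes the factor $k$. The components that are not trees have $O_P(1)$ vertices in total. Hence $\ln|M|=\sum_H\ln|H|+O_P(1)$.

For fixed $L\ge3$, Theorem 5 shows that the components with at most $L$ vertices contribute $\big(\sum_{2\le k\le L}\tau_k\ln k+o_P(1)\big)n$. The larger components contribute at most $n(\ln L)/L$. Letting $L\to\infty$ proves item 1.

A nontrivial tree $H$ has $r(H)=|H|-1$, so it contributes exactly $1$ to both bounds in item 3 of Theorem 2. A singleton contributes $0$. All other components together contribute $O_P(1)$. Both bounds depend only on $M$, which proves item 2. $\square$

## 5 Numerical Values

For $c\ge c_*$ we have $\mu=\mu_*$, and the limits depend on $c$ only through

$$\lambda=c-1+\sqrt{(c-1)^2+0.838097\ldots}\,.$$

There are then about $0.10159\,n/\lambda$ undirected edges and $0.06197\,n/\lambda$ nontrivial chain components, and $\ln|M|$ is about $0.05574\,n/\lambda$. The table evaluates these formulas; it does not report simulations.

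| $c$ | $\lambda$ | Fraction of edges directed | Nontrivial components per vertex | $\frac1n\ln\lvert M\rvert$ |
|---|---|---|---|---|
| 1 | 0.915 | 0.889 | 0.0677 | 0.0609 |
| 1.2 | 1.137 | 0.926 | 0.0545 | 0.0490 |
| 1.5 | 1.543 | 0.956 | 0.0402 | 0.0361 |
| 3 | 4.200 | 0.992 | 0.0148 | 0.0133 |

The limiting fraction of undirected edges is $\mu^2/(2\lambda c)$. It is about $0.146$ at $c_*$, decreases from there, and is asymptotic to $\mu_*^2/(4c^2)$ as $c\to\infty$. As $c\to0$ we have $\mu\sim\lambda\sim t\sim2c$, so the fraction tends to $1$.

For all $c\ge c_*$, the coefficient of $\ln n$ in the size of the largest component is $1/(\mu_*-\mu_*^2)\approx4.039$. As an instance of Theorem 6, the number of MECs with $n$ vertices and $n$ edges is $n^ne^{(0.9154\ldots+o(1))n}$.

## 6 Conclusion

We determined the typical undirected part of a sparse Markov equivalence class and thereby settled the observations of He, Jia and Yu. A typical class is exponentially large and requires linearly many single-vertex interventions. Yet nearly all of its ambiguity consists of independent choices of a root in trees of at most logarithmic size. The reason is that every other kind of chain component forces vertices to share nonempty parent sets, which rarely happens in a sparse graph.

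Our results concern a linear number of edges. They suggest that a uniform class with $n\ll m\ll n^2$ edges has about $\mu_*^2n^2/(4m)$ undirected edges. The error term in Proposition 9 is too large to prove this, and we leave it open.

## A Counting Configurations: Omitted Proofs

This appendix proves Proposition 9.

Let $T:[0,1/e]\to[0,1]$ be the inverse of $y\mapsto ye^{-y}$, and let $U=T-T^2/2$. Both functions are increasing. We have $T(y)=ye^{T(y)}$, $yU'(y)=T(y)$ and $T(\xi)=t$. The calculation before (1) shows that

$$T\big(\xi(1+\mu)e^{-\mu}\big)=\mu+\mu^2.\tag{3}$$

Put

$$\varepsilon=\lambda/n,\qquad z=e^\varepsilon-1,\qquad p=\frac z{1+z},\qquad x=\xi/\varepsilon .$$

We consider configurations on $[n]$ with any number of edges, and give *weight* $z^k$ to a configuration with $k$ edges.

Let $Z(s_0,\dots,s_h)$ be the total weight of the configurations with layer sizes $s_0,\dots,s_h\ge1$. Define

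$$q_1=1-(1+s_0z)e^{-\varepsilon s_0},\qquad q_i=1-e^{-\varepsilon s_{i-1}}\quad(i\ge2).$$

We use the description of configurations with prescribed layers from Section 3.2. The choices of $F$ have total weight $e^{\varepsilon\binom{s_0}2}$. The permitted parent sets of a vertex in $X_i$ have total weight $q_ie^{\varepsilon(s_0+\dots+s_{i-1})}$. The layers can be chosen in $n!/\prod_is_i!$ ways. Since $\sum_is_i=n$, multiplying gives

$$Z(s_0,\dots,s_h)=C_n\,e^{-\varepsilon s_0/2}\,\frac{x^{s_0}}{s_0!}\prod_{i=1}^h\frac{(xq_i)^{s_i}e^{-\varepsilon s_i^2/2}}{s_i!},\qquad C_n=n!\,e^{\varepsilon n^2/2}x^{-n}.\tag{4}$$

By Stirling's formula,

$$\ln C_n=\Big(\frac\lambda2-1+\ln\frac\lambda\xi\Big)n+O(\ln n).\tag{5}$$

For fixed layers, normalizing the weights gives a *product law*. Under it, each edge of $F$ is present independently with probability $p$. Independently, each vertex outside $S$ takes each vertex of the earlier layers as a parent with probability $p$, conditioned on the resulting parent set being permitted.

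### A.1 Upper Bound

For $q\in[0,1)$ and $h\ge0$, let $R_h(q)$ be the sum of

$$\prod_{i=1}^{h'}\frac{(xq_i)^{s_i}e^{-\varepsilon s_i^2/2}}{s_i!}$$

over all $0\le h'\le h$ and all positive integers $s_1,\dots,s_{h'}$. Here $q_1=q$, and $q_i=1-e^{-\varepsilon s_{i-1}}$ for $i\ge2$. There is no constraint on $\sum_is_i$.

**Lemma 14.** *For all $h$ and $q$, we have $\varepsilon\ln R_h(q)\le U(\xi)-U(\xi(1-q))$.*

*Proof.* We use induction on $h$. The case $h=0$ holds because $R_0=1$. For $b\ge0$, define

$$g(b)=U(\xi)-U(\xi e^{-b})-b^2/2 .$$

Separate the first layer and apply the induction hypothesis to the others. Since $g(0)=0$, this gives

$$R_{h+1}(q)\le\sum_{s\ge0}\frac{(xq)^s}{s!}\,e^{g(\varepsilon s)/\varepsilon}.$$

The derivative $g'(b)=T(\xi e^{-b})-b$ is decreasing, so $g$ is concave. We bound it by a tangent line. Put

$$\theta=T(\xi(1-q)),\qquad\theta'=\xi e^\theta,\qquad a=\theta'-\theta .$$

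Since $\theta\le t$, we have $\theta'\le\xi e^t=t\le1$. Also $\theta=(1-q)\theta'$, so $a=q\theta'\ge0$.

Because $\theta'e^{-\theta'}=\xi e^{-a}$, we get $T(\xi e^{-a})=\theta'$, and hence $g'(a)=\theta$. Thus $g(b)\le g(a)+\theta(b-a)$ for all $b\ge0$. Summing the exponential series and using $\xi qe^\theta=a$, we obtain

$$
\begin{aligned}
\varepsilon\ln R_{h+1}(q)&\le g(a)-\theta a+a\\
&=U(\xi)-(\theta+a)+\frac{(\theta+a)^2}2-\frac{a^2}2-\theta a+a\\
&=U(\xi)-\theta+\frac{\theta^2}2 .
\end{aligned}
$$

The last expression equals $U(\xi)-U(\xi(1-q))$. $\square$

Define $f(0)=0$ and, for $b>0$,

$$f(b)=b\ln\frac{e\xi}b+U(\xi)-U\big(\xi(1+b)e^{-b}\big).$$

We have $x^s/s!\le(ex/s)^s$. Since $z\ge\varepsilon$, we also have $1-q_1\ge(1+\varepsilon s_0)e^{-\varepsilon s_0}$. So (4) and Lemma 14 give

$$\text{total weight of the configurations with }|S|=s\ \le\ C_n\,e^{f(\varepsilon s)/\varepsilon}.\tag{6}$$

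**Lemma 15.** *The continuous function $f$ attains its maximum over $[0,\infty)$ only at $b=\mu$, and $f(\mu)=(2t-t^2-\mu^2+\mu^4)/2$.*

*Proof.* For $b>0$, let $w=T(\xi(1+b)e^{-b})/(1+b)$. Then $0<w\le1/(1+b)$, and

$$f'(b)=\ln(\xi/b)+bw.$$

This is positive for small $b$. It is negative for $b\ge1$, because $\ln\xi\le-1$ and $bw<1$. So every maximum is a zero of $f'$ in $(0,1)$.

At such a zero, $b=\xi e^{bw}$. The identity $T(y)=ye^{T(y)}$ gives

$$w=\xi e^{-b}e^{w+bw}=be^{w-b}.$$

Hence $we^{-w}=be^{-b}$. Both $w$ and $b$ lie in $(0,1)$, so $w=b$.

It follows that $be^{-b^2}=\xi$ and $b(1+b)\le1$. The inequality implies $b<1/\sqrt2$, so $b=\mu$.

Finally, by (3),

$$f(\mu)=\mu(1-\mu^2)+t-\frac{t^2}2-(\mu+\mu^2)+\frac{(\mu+\mu^2)^2}2,$$

which simplifies to the stated value. $\square$

By (5), (6) and Lemma 15,

$$\text{total weight of all configurations}\ \le\ e^{\Psi n+O(\ln n)}.\tag{7}$$

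### A.2 Lower Bound

A *profile* is a finite sequence $b=(b_0,\dots,b_h)$ of positive reals with sum $\lambda$, where $h\ge1$. Put

$$Q_1=1-(1+b_0)e^{-b_0},\qquad Q_i=1-e^{-b_{i-1}}\quad(i\ge2).$$

Fix a profile, and choose integers $s_i=b_i/\varepsilon+O(1)$ with sum $n$. Then $q_i\to Q_i$. Applying Stirling's formula to (4) gives

$$\ln Z(s_0,\dots,s_h)=\ln C_n+J(b)\,n/\lambda+o(n),\tag{8}$$

where

$$J(b)=b_0\ln\frac{e\xi}{b_0}+\sum_{i\ge1}\Big(b_i\ln\frac{e\xi Q_i}{b_i}-\frac{b_i^2}2\Big).$$

We also need the number of edges under the product law.

- The graph $F$ has on average $b_0^2/(2\varepsilon)+o(n)$ edges.
- The in-degree of a vertex in $X_1$ tends to a Poisson$(b_0)$ variable conditioned to be at least $2$. Its mean tends to $b_0+b_0^2e^{-b_0}/Q_1$.
- For $i\ge2$, the mean in-degree of a vertex in $X_i$ tends to $b_0+\dots+b_{i-1}+b_{i-1}/(e^{b_{i-1}}-1)$.

These variables are independent, and the in-degrees have bounded variance. So the total number of edges has variance $O(n)$ and mean $\Gamma(b)\,n/\lambda+o(n)$, where

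$$\Gamma(b)=\frac{\lambda^2}2-\sum_{i\ge1}\frac{b_i^2}2+\frac{b_1b_0^2e^{-b_0}}{Q_1}+\sum_{i\ge2}\frac{b_ib_{i-1}}{e^{b_{i-1}}-1}.$$

**Lemma 16.** *For every $\delta>0$ there is a profile with $b_0=\mu$ and $b_1=\mu(e^\mu-1-\mu)$ such that*

$$J(b)\ge f(\mu)-\delta\lambda\qquad\text{and}\qquad|\Gamma(b)-c\lambda|\le\delta\lambda .$$

*Proof.* *Construction.* Let $\theta_0=\mu+\mu^2$ and $\theta_i=\xi e^{\theta_{i-1}}$ for $i\ge1$. If $0<\theta<t$, then $\theta<\xi e^\theta<t$. So by (1), the sequence $\theta_i$ increases strictly to $t$.

Put $a_0=\mu$ and $a_i=\theta_i-\theta_{i-1}$ for $i\ge1$. Then $a_i\to0$. For an integer $L\ge2$, let

$$\rho_L=\lambda-\sum_{i=0}^La_i=\rho+t-\theta_L.$$

This is positive and tends to $\rho$ as $L\to\infty$.

Let $\ell=\lceil\rho_L/a_L\rceil$ and $\beta=\rho_L/\ell$, so that $\beta\le a_L$. Take the profile

$$b=(a_0,\dots,a_L,\beta,\dots,\beta),$$

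with $\ell$ copies of $\beta$. We show that it has the required properties for large $L$.

We have $\theta_1=\mu e^\mu$, which gives the stated value of $b_1$. For $i\ge2$ we have $\theta_i=\theta_{i-1}e^{a_{i-1}}$. Therefore

$$a_i=Q_i\theta_i\quad(1\le i\le L),\qquad\frac{a_i}{e^{a_{i-1}}-1}=\theta_{i-1}\quad(i\ge2).\tag{9}$$

*The value of $J$.* For $1\le i\le L$, (9) gives $\xi Q_i/a_i=e^{-\theta_{i-1}}$. So the $i$th summand of $J$ is

$$a_i(1-\theta_{i-1})-\frac{a_i^2}2=\Big(\theta_i-\frac{\theta_i^2}2\Big)-\Big(\theta_{i-1}-\frac{\theta_{i-1}^2}2\Big).$$

These terms telescope. By (3), their sum together with the $b_0$ term tends to $f(\mu)$.

For $i>L$ we have $Q_i\ge1-e^{-\beta}$. So the last $\ell$ summands total at least $\rho_L\big(\ln(e\xi)-O(a_L)\big)$. This tends to $\rho\ln(e\xi)$, which is zero by (2): either $\rho=0$, or $t=1$ and $\xi=1/e$. Hence $\liminf_{L\to\infty}J(b)\ge f(\mu)$.

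*The value of $\Gamma$.* By (9), the third term of $\Gamma$ is $\theta_1\mu^2e^{-\mu}=\mu^3$. Also by (9), the terms $2\le i\le L$ of the last sum total $\sum_{i=1}^{L-1}a_i\theta_i$. Its terms with $i>L$ total $\rho_L(1-O(a_L))$, which tends to $\rho$.

Moreover $\ell\beta^2\le\rho_La_L\to0$, and $a_i\theta_i-a_i^2/2=(\theta_i^2-\theta_{i-1}^2)/2$. Consequently

$$\Gamma(b)\to\frac{\lambda^2}2+\mu^3+\frac{t^2-(\mu+\mu^2)^2}2+\rho=\frac{\lambda^2+t^2-\mu^2-\mu^4}2+\rho .$$

By (2), this limit is $c\lambda$. $\square$

**Lemma 17.** *We have $z^m|\Omega(n,m)|\ge e^{\Psi n-o(n)}$.*

*Proof.* Let $\bar d>2$ be the mean of a Poisson$(\mu)$ variable conditioned to be at least $2$. Fix an integer $\Delta>\bar d$, and put $\eta=\min(\bar d-2,\Delta-\bar d)$.

For a small $\delta>0$, take the profile of Lemma 16 and corresponding layer sizes $s_i$. By (5) and (8),

$$Z(s_0,\dots,s_h)\ge e^{(\Psi-\delta)n-o(n)}.$$

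It remains to bound from below the probability, under the product law, of having exactly $m$ edges.

There is $p_0>0$, depending only on $\mu$ and $\Delta$, such that for large $n$ a vertex of $X_1$ has each in-degree in $\{2,\dots,\Delta\}$ with probability at least $p_0$.

Set aside $k=\lceil2\delta n/\eta\rceil$ vertices of $X_1$. This is possible for small $\delta$, because $b_1$ does not depend on $\delta$. Let $W$ count all edges of the configuration other than those entering these vertices. Its mean is within $\delta n+o(n)$ of $m-k\bar d$, and its variance is $O(n)$.

By Chebyshev's inequality, for large $n$ we have $|m-W-k\bar d|\le2\delta n\le k\eta$ with probability at least $1/2$. In that event $2k\le m-W\le\Delta k$. So $m-W$ is a sum of $k$ integers from $\{2,\dots,\Delta\}$.

The in-degrees of the vertices set aside are independent of $W$ and of each other. They take these $k$ values with probability at least $p_0^k$. Therefore

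$$z^m|\Omega(n,m)|\ge\tfrac12\,p_0^k\,Z(s_0,\dots,s_h)\ge e^{\Psi n-O(\delta)n-o(n)},$$

where the constant in $O(\delta)$ depends only on $c$. Let $\delta\to0$. $\square$

### A.3 Proof of Proposition 9

By (7) and Lemma 17, $z^m|\Omega(n,m)|=e^{\Psi n+o(n)}$. Since $m\ln z=m\ln(\lambda/n)+O(1)$, this gives the asserted count.

Call a family of configurations *negligible* if its total weight is at most $e^{(\Psi-\alpha)n}$ for some $\alpha>0$ and all large $n$. All elements of $\Omega(n,m)$ have the same weight. So by Lemma 17, a negligible family contains an exponentially small fraction of $\Omega(n,m)$. Fix $\delta>0$.

*The number of sources.* By (5), (6) and Lemma 15, the configurations with $\big|\varepsilon|S|-\mu\big|\ge\delta$ form a negligible family. Hence $|S|/n\to\mu/\lambda$ in probability.

*The edges of $F$.* Under the product law for any layers, the number $j$ of edges of $F$ is binomial with mean $p\binom{|S|}2=O(n)$. By the Chernoff bound, it deviates from this mean by more than $\delta n$ with exponentially small probability, uniformly over the layers. By (7), the configurations with such a deviation form a negligible family. Since $p\sim\lambda/n$, the previous paragraph gives $j/n\to\mu^2/(2\lambda)$ in probability.

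*The in-degrees.* Under any product law, the in-degree of a vertex outside $S$ is a binomial variable with at most $n$ trials and success probability $p$, conditioned on an event of probability at least $p^2$. So some in-degree exceeds $\delta n$ with probability at most $n\,p^{-2}\,2^np^{\delta n}$. This decays faster than any exponential in $n$. By (7), these configurations also form a negligible family. $\square$

## References

S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25(2), 1997.

E. A. Bender, L. B. Richmond, R. W. Robinson and N. C. Wormald. The asymptotic number of acyclic digraphs I. *Combinatorica* 6, 1986.

M. Bernstein and P. Tetali. On sampling graphical Markov models. arXiv:1705.09717, 2017.

B. Bollobás. *Random Graphs*, second edition. Cambridge University Press, 2001.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

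D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

R. Engel and D. Schmid. Markov equivalence class sizes of affine preferential attachment graphs. arXiv:2612.04250, 2026.

P. Erdős and A. Rényi. On the evolution of random graphs. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5, 1960.

S. B. Gillispie and M. D. Perlman. The size distribution for Markov equivalence classes of acyclic digraph models. *Artificial Intelligence* 141, 2002.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

Y. He, J. Jia and B. Yu. Reversible MCMC on Markov equivalence classes of sparse directed acyclic graphs. *Annals of Statistics* 41(4):1742–1779, 2013.

Y. He, J. Jia and B. Yu. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research* 16:2589–2609, 2015.

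E. Jahn, F. Eberhardt and L. J. Schulman. Lower bounds on the size of Markov equivalence classes. *UAI*, 2025.

D. Katz, K. Shanmugam, C. Squires and C. Uhler. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.

V. Porwal, P. Srivastava and G. Sinha. Universal lower bound for causal structure learning with interventions. arXiv:2111.05070. Conference version in *AISTATS*, 2022.

D. Ralaivaosaona, V. Rasendrahasina and S. Wagner. On the probability that a random digraph is acyclic. *Analysis of Algorithms (AofA)*, 2020.

D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
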